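# Online Learning of Nonlinear Filtering: Minimax Regret for Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of the optimal filter of an unknown nonlinear system $x_{t+1}=f(x_t)+w_t$, $y_t=g(x_t)+v_t$ with $n$ hidden states, $p$ outputs and Gaussian noise. The maps $f$ and $g$ are arbitrary bounded measurable functions. We assume no parametric form, smoothness, contraction or observability. For output estimation, we prove that the minimax regret over $T$ steps is
$$\Theta\!\left(\frac{(\log T)^{2n+p+1}}{(\log\log T)^{2n+p}}\right).$$
For state estimation with $Q$ noisy state measurements, the minimax regret is $T/Q$ up to a factor polylogarithmic in $Q$. For every $\varepsilon>0$, we also give an algorithm based on convex programming with output regret $O(T^{\varepsilon})$ and total running time $O(T^{1+\varepsilon})$. The polylogarithmic upper bounds extend to unbounded dynamics with sub-Gaussian trajectories and unknown noise laws having a Gaussian component.

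## 1 Introduction

A filter turns the noisy outputs of a dynamical system into estimates of its hidden state and its next output. The mean-square optimal filter is a conditional expectation, and computing it requires a model. For linear Gaussian systems it is the Kalman filter, and not knowing the model costs little: regression on past outputs predicts the next output with polylogarithmic regret [2–5]. Ye, Zhang, Chi, Du and Hu [1] recently moved from outputs to states. They showed that outputs alone force linear regret, and that one state measurement every $\tau$ steps gives regret $\tilde O(\tau+\sqrt T)$. They named nonlinear systems as a direction for future work.

All of these results use the linearity of the optimal filter. For a nonlinear system, that filter carries an entire posterior density and depends on unknown functions that the outputs do not identify. Even with exact state observations, the known rates for Lipschitz dynamics correspond to polynomial regret [10]. This raises two questions: *What is the price of learning the optimal filter of an arbitrary nonlinear system? Can such a filter be learned efficiently?*

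The price turns out to be polylogarithmic. The filter depends on $f$ and $g$ only through Gaussian averages, and only polylogarithmically many of these averages matter over $T$ steps. Our contributions are as follows.

- **Minimax regret for output estimation.** We determine the minimax regret over all bounded measurable $f,g$ up to a constant factor, in every dimension (Theorem 4.1). The benchmark is the exact Bayes filter of the true system.

- **State estimation with few measurements.** The same algorithm attains regret $(T/Q)\,\mathrm{polylog}\,Q$ with $Q$ state queries, and order $T/Q$ is necessary (Theorems 5.1 and 5.2).

- **Almost linear running time.** The output densities of all these systems lie close to one explicit linear space of small dimension. This yields regret $O(T^\varepsilon)$ in time $O(T^{1+\varepsilon})$ (Theorem 6.1).

- **Unbounded dynamics.** Polylogarithmic regret persists whenever the trajectory is sub-Gaussian, with no mixing assumption (Theorem 7.1). This class contains the linear systems of [1].

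**Related Work.** Recent results on nonstochastic disturbances [6], asymmetric dynamics [7] and latent state recovery [8] concern linear systems. Dogariu, Brahmbhatt and Hazan [9] predict nonlinear systems by spectral filtering, at a rate governed by the complexity of a high-dimensional linear observer. For hidden Markov models with finitely many states, there are spectral methods under rank conditions [11] and short-window predictors [12]. The closest statistical result is that of Han, Jiang and Wu [13], who obtain optimal prediction rates for finite-state models. Their algorithm takes polynomial time when the numbers of states and symbols are fixed. For continuous states observed in additive noise, [14] proves identifiability and consistency. To our knowledge, no earlier result gives subpolynomial regret for the class studied here.

Several of our tools are borrowed. Gaussian location mixtures are known to have small entropy [15], and powers of $\log T/\log\log T$ appear in empirical Bayes regret [16]. Gaussian process noise was used to obtain spectral representations in [17], and Hermite expansions were used for filtering with known models in [18]. Our finite recursions are observable operator models [19], analyzed by telescoping as in [11]. Filter forgetting is classical; see [20]. We aggregate as in [21], with the random query blocks of [1], a form of label-efficient prediction [22]. The last step of our lower bound follows Rissanen [23], and our convex objective is a version of the density-ratio objective of [24].

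**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\varphi$ for the standard Gaussian density in any dimension. For a multi-index $\alpha$, $|\alpha|$ is its degree. The first coordinate of $y$ is $y^{(1)}$, and $y_{<t}=(y_0,\dots,y_{t-1})$. Set
$$d=2n+p,\qquad \Lambda(N)=\frac{(\log N)^{d+1}}{(\log\log N)^{d}}\quad(N\ge16).$$
Unless stated otherwise, positive constants $c,C$ depend only on $n,p$ and the bounds $R,\sigma$ introduced below.

## 2 Problem Formulation and Preliminaries

Consider the system
$$x_{t+1}=f(x_t)+w_t,\qquad y_t=g(x_t)+v_t,\tag{1}$$
where $x_0,w_t\sim\mathcal N(0,I_n)$ and $v_t\sim\mathcal N(0,I_p)$ are independent. Let $\mathcal S_R$ be the class of these systems with Borel maps
$$f:\mathbb R^n\to[-R,R]^n,\qquad g:\mathbb R^n\to[-R,R]^p.$$
The learner knows $n$, $p$, $R>0$ and the horizon $T$. Section 7 treats unknown covariances and unbounded maps. Write $z_t=f(x_{t-1})$ and $z_0=0$.

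### 2.1 Regret and a Unified Formulation

The learner announces $\hat y_t$ or $\hat x_t$ before seeing $y_t$. The two regrets are
$$\mathtt R_y(T)=\sum_{t<T}\Big(|y_t-\hat y_t|^2-|y_t-\mathbb E[y_t\mid y_{<t}]|^2\Big),$$
$$\mathtt R_x(T)=\sum_{t<T}\Big(|x_t-\hat x_t|^2-|x_t-\mathbb E[x_t\mid y_{<t}]|^2\Big).$$
State estimation uses the measurement model of [1]. After announcing $\hat x_t$, the learner may request $\tilde x_t=x_t+\tilde v_t$, at most $Q$ times in total. The $\tilde v_t\sim\mathcal N(0,\tilde V)$ are independent of each other and of the system. The matrix $\tilde V$ is unknown, with $I+\tilde V\preceq\sigma^2I$ for a known $\sigma\ge1$. We assume $16\le Q\le T$.

We treat both problems through a *target* $a_t$ and a *label* $\ell_t$:

- For output estimation, $a_t=g(x_t)$, $\ell_t=y_t$ and $Q=T$.
- For state estimation, $a_t=z_t$ and $\ell_t=\tilde x_t$.

The target lies in a cube of half-width $R$, and $\mathrm{clip}$ denotes projection onto that cube. The noise $\ell_t-a_t$ is centered Gaussian with covariance at most $\sigma^2I$. It is independent of $a_t$ and all earlier observations jointly. In both problems the optimal filter is $m_t=\mathbb E[a_t\mid y_{<t}]$, and estimates $\hat a_t$ have expected regret
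$$\mathbb E\,\mathtt R(T)=\sum_{t<T}\mathbb E\big[|a_t-\hat a_t|^2-|a_t-m_t|^2\big].\tag{2}$$
If $\hat a_t$ depends only on $y_{<t}$ and independent randomness, the $t$-th term equals $\mathbb E|\hat a_t-m_t|^2$.

### 2.2 Truncated Filters

Call a density on $\mathbb R^n$ *admissible* if it is a mixture of the densities $\varphi(\cdot-z)$ with $z\in[-R,R]^n$. For a string $Y$ of $k$ outputs, let $\mu_\rho(Y)$ be the value of $m_k$ on $Y$ when $x_0$ has density $\rho$. The next lemma is proved in Appendix A.

**Lemma 2.1.** There is $C_0\ge1$ such that the following hold for every system in $\mathcal S_R$, every $N\ge16$ and every $h\ge C_0\log N$.

1. The state has an admissible stationary density $\rho_\infty$. From any starting point, its law after $h$ steps is within $N^{-3}$ of $\rho_\infty$ in total variation.
2. For every admissible $\rho$ and every $t\ge h$, $\ \mathbb E|m_t-\mu_\rho(y_{t-h},\dots,y_{t-1})|^2\le C/N$.

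## 3 Structure of the State and Output Filters

The unnormalized Bayes update is the linear operator
$$(\mathcal K_y\rho)(x')=\int\rho(x)\,\varphi(y-g(x))\,\varphi(x'-f(x))\,dx .$$
It satisfies $\int\|\mathcal K_y\rho\|_1dy\le\|\rho\|_1$. For $Y=(y_1,\dots,y_k)$, put $\mathcal K_Y=\mathcal K_{y_k}\cdots\mathcal K_{y_1}$. If the initial state has density $\rho$, then $\mathcal K_Y\rho$ is the joint density of $k$ outputs and the next state.

Let $H_\alpha$ be the orthonormal Hermite polynomials, and define
$$e_\alpha=H_\alpha\varphi,\qquad \zeta_\alpha(z)=\frac{z^\alpha}{\sqrt{\alpha!}},\qquad \omega_\alpha=\frac{R^{|\alpha|}}{\sqrt{\alpha!}}.$$
Then $\|e_\alpha\|_1\le1$, $\int e_\alpha=\mathbf 1_{\alpha=0}$, and $|\zeta_\alpha|\le\omega_\alpha$ on the cube. The Hermite generating function gives $\varphi(x-z)=\sum_\alpha\zeta_\alpha(z)e_\alpha(x)$. Hence
$$\mathcal K_y\rho=\sum_{\beta,\gamma}\Big(\int\rho\,\zeta_\beta(f)\,\zeta_\gamma(g)\Big)\,e_\gamma(y)\,e_\beta.\tag{3}$$
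The update is therefore described by the array
$$\Theta_{\alpha\beta\gamma}=\int e_\alpha\,\zeta_\beta(f)\,\zeta_\gamma(g),\qquad|\Theta_{\alpha\beta\gamma}|\le\omega_\beta\omega_\gamma .$$
Its three indices have $n$, $n$ and $p$ coordinates, which explains the exponent $d$.

Fix $J\ge1$. Call a triple $(\alpha,\beta,\gamma)$ *low* if all three degrees are at most $J$, and let $\mathcal P_J=\mathrm{span}\{e_\alpha:|\alpha|\le J\}$. Any array $\tilde\Theta$ on the low triples defines operators on $\mathcal P_J$ by
$$\tilde{\mathcal K}_ye_\alpha=\sum_{\beta,\gamma}\tilde\Theta_{\alpha\beta\gamma}\,e_\gamma(y)\,e_\beta.$$

**Lemma 3.1.** Let $\epsilon_J=\sum_{\max(|\beta|,|\gamma|)>J}\omega_\beta\omega_\gamma$ and $\kappa=\epsilon_J+3^J\sum_{\rm low}|\tilde\Theta_{\alpha\beta\gamma}-\Theta_{\alpha\beta\gamma}|$. For $\rho\in\mathcal P_J$ and strings $Y$ of length $k$,
$$\int\|\tilde{\mathcal K}_Y\rho\|_1dY\le(1+\kappa)^k\|\rho\|_1,\qquad
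\int\|(\mathcal K_Y-\tilde{\mathcal K}_Y)\rho\|_1dY\le\big((1+\kappa)^k-1\big)\|\rho\|_1 .$$
Moreover, $\epsilon_J\le2^{(n+p)/2}\big(e^{n+p}R/\sqrt J\big)^J$ for $J\ge R^2$.

A *candidate filter* consists of an array $\tilde\Theta$ and readout vectors $(\tilde c_\alpha)_{|\alpha|\le J}$. At time $t$ it takes the string $Y$ of the last $\min(t,h)$ outputs and computes $\tilde{\mathcal K}_Y\varphi=\sum_\alpha s_\alpha e_\alpha$. It returns $\mathrm{clip}\big(\sum_\alpha s_\alpha\tilde c_\alpha/s_0\big)$, or zero if $s_0\le0$. Placing the parameters on a grid gives the following result.

**Proposition 3.1.** For each $N\ge16$ there is an explicit family $\mathcal F_N$ of candidate filters with $\log|\mathcal F_N|\le C\Lambda(N)$ and the following property. For every system in $\mathcal S_R$, some $F\in\mathcal F_N$ has estimates $m_t^F$ satisfying $\sup_t\mathbb E|m_t^F-m_t|^2\le C/N$.

Both results are proved in Appendix A.

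## 4 Learning Nonlinear Filtering for Output Estimation

### 4.1 Online Learning Algorithm

We state the algorithm for a general label budget. Output estimation uses $Q=T$.

> **Algorithm 1: Aggregation of candidate filters**
>
> Set $\tau=\lceil T/Q\rceil$ and $\eta=(4\sigma^2+72dR^2)^{-1}$. Start with uniform weights $\pi_F$ on $\mathcal F_Q$. For each block of $\tau$ consecutive times:
>
> 1. Draw one time $t'$ uniformly from the block.
> 2. At every time $t<T$ in the block, announce $\hat a_t=\sum_F\pi_Fm_t^F$.
> 3. If $t'<T$, obtain $\ell_{t'}$. At the end of the block, multiply each $\pi_F$ by $\exp(-\eta|\ell_{t'}-m_{t'}^F|^2)$ and renormalize.

**Theorem 4.1.** For all $n,p\ge1$, $R>0$ and all sufficiently large $T$,
$$c\,\Lambda(T)\ \le\ \inf_{\rm algorithms}\ \sup_{\mathcal S_R}\ \mathbb E\,\mathtt R_y(T)\ \le\ C\,\Lambda(T).$$
The infimum includes randomized algorithms, and Algorithm 1 attains the upper bound.

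**Challenges in the regret analysis.** Degree $J\asymp\log T/\log\log T$ leaves about $J^d$ parameters, each costing $\log T$. For the lower bound, we must show that this many parameters can be visible in the outputs, even when $p=1$ and $n$ is large. They must also affect the conditional *mean*. We construct a system that stores $n$ output features in its hidden state, applies an unknown array, and reads the result out over $n$ further steps. Its predictive densities form a one-parameter family, so all information about the array passes through the mean.

### 4.2 Proof of Theorem 4.1

The two lemmas in this proof are proved in Appendix B.

**Upper bound.** The aggregation step satisfies the following inequality.

**Lemma 4.1.** For every $F\in\mathcal F_Q$, Algorithm 1 satisfies
$$\sum_{t<T}\mathbb E\big[|a_t-\hat a_t|^2-|a_t-m_t^F|^2\big]\le\frac{\tau}{\eta}\log|\mathcal F_Q|.$$

Take $F$ from Proposition 3.1. Since $\tau\le2T/Q$, identity (2) gives
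$$\mathbb E\,\mathtt R(T)\le\frac\tau\eta\log|\mathcal F_Q|+\sum_{t<T}\mathbb E|m_t^F-m_t|^2\le C\,\frac TQ\,\Lambda(Q).\tag{4}$$
Setting $Q=T$ proves the upper bound.

**Hard systems.** Let $L=2n+2$.

**Lemma 4.2.** For large $T$ there are an integer $D\ge c(\log T/\log\log T)^d$, a density $q_0$ and a function $\bar\chi$ on $\mathbb R^p$, and a map $\Phi:\mathbb R^{(L-1)p}\to\mathbb R^D$ with these properties.

1. The coordinates of $\Phi$ are orthonormal under $q_0^{\otimes(L-1)}$.
2. We have $|\bar\chi|\le R/2$, $\int\bar\chi q_0=0$, $\int y^{(1)}\bar\chi q_0\ge R^2/12$ and $\int\bar\chi^2q_0\ge c$.
3. For each $\theta\in[0,1]^D$ there is a system in $\mathcal S_R$ under which $y_t$ has conditional density $q_0(1+s_t\bar\chi)$ given $y_{<t}$. Here $s_t=s_t(\theta,y_{<t})$ and $|s_t\bar\chi|\le1/2$. For $t\ge L-1$, writing $\Phi_t=\Phi(y_{t-L+1},\dots,y_{t-1})$,
$$s_t\prod_{j=t-L+1}^{t-1}\big(1+s_j\bar\chi(y_j)\big)=T^{-1/4}\langle\theta,\Phi_t\rangle.\tag{5}$$

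**From regret to information.** Draw $\theta$ uniformly from $[0,1]^D$, and let $\bar s_t=\mathbb E[s_t\mid y_{<t}]$. The first coordinate of $m_t$ is affine in $s_t$, with slope at least $R^2/12$. By (2), every algorithm has average regret at least $c\sum_t\mathbb E(s_t-\bar s_t)^2$.

The Bayesian predictive density is $q_0(1+\bar s_t\bar\chi)\ge q_0/2$. Apply the chain rule for mutual information and bound relative entropy by chi-square divergence:
$$I(\theta;y_{<T})\le\frac{R^2}{2}\sum_{t<T}\mathbb E(s_t-\bar s_t)^2 .$$
The minimax regret is therefore at least $c\,I(\theta;y_{<T})$.

**Information in the outputs.** For $t\ge L-1$, define
$$U_t=\frac{T^{1/4}\,\Phi_t\,\bar\chi(y_t)}{\int\bar\chi^2q_0}.$$
Then $\mathbb E_\theta[U_t\mid y_{<t}]=T^{1/4}s_t\Phi_t$. Given $y_{<t-L+1}$, the product in (5) is exactly the density of the next $L-1$ outputs relative to $q_0^{\otimes(L-1)}$. Orthonormality thus gives
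$$\mathbb E_\theta[U_t\mid y_{<t-L+1}]=\theta .$$
All one-step density ratios are at most $3/2$, so each coordinate of $U_t$ has second moment at most $C\sqrt T$.

Let $\hat\theta$ be the average of $U_t$ over the times $t=L-1,2L-1,\dots$ below $T$. Their errors are martingale differences, so $\mathbb E(\hat\theta_k-\theta_k)^2\le CT^{-1/2}$ for each $k$. The prior has differential entropy zero, and Gaussians maximize entropy for a given second moment. Hence
$$I(\theta;y_{<T})\ge-\frac D2\log\big(2\pi e\,CT^{-1/2}\big)\ge cD\log T\ge c\,\Lambda(T).\qquad\blacksquare$$

## 5 Learning Nonlinear Filtering for State Estimation

### 5.1 Lower Bound

**Theorem 5.1.** Every algorithm making at most $Q$ queries, possibly at adaptively chosen times, satisfies $\sup_{\mathcal S_R}\mathbb E\,\mathtt R_x(T)\ge cT/Q$.

*Proof.* Take $g\equiv0$ and $f\equiv\pm(\delta,0,\dots,0)$, where $\delta=\min(R,1/2)/\sqrt Q$. The states are independent, and the outputs carry no information about them. Each query contributes at most $2\delta^2$ to the relative entropy between the two laws of the learner's observations. By Pinsker's inequality, these laws are within $1/2$ in total variation.

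For $t\ge1$, the regret at time $t$ is the mean squared distance from $\hat x_t$ to the constant $f$. The squared distances from any point to the two constants sum to at least $2\delta^2$. The regret averaged over the two systems is thus at least $\delta^2/2$ at every $t\ge1$, and it is nonnegative at $t=0$. ∎

### 5.2 Online Learning with Informative Measurements

**Theorem 5.2.** Algorithm 1 makes at most $Q$ queries and satisfies
$$\sup_{\mathcal S_R}\mathbb E\,\mathtt R_x(T)\le C\,\frac TQ\,\Lambda(Q).$$

*Proof.* There are $\lceil T/\tau\rceil\le Q$ blocks, and (4) holds for both targets. ∎

**Trade-off between queries and regret.** Sublinear regret is possible exactly when $Q\to\infty$. With one query every $\tau$ steps, the regret is $\tilde O(\tau)$. The bound $\tilde O(\tau+\sqrt T)$ of [1] is for linear systems and holds with high probability, whereas ours is in expectation.

## 6 Learning in Almost Linear Time

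Algorithm 1 takes quasi-polynomial time. We now give an efficient alternative. We count real arithmetic operations, elementary functions, and scalar Gaussian or uniform draws at unit cost. In this section and Appendix C, unnumbered constants may also depend on $\varepsilon$.

**Theorem 6.1.** For every $\varepsilon>0$ there is an algorithm with total running time $O(TQ^\varepsilon)$ and
$$\sup_{\mathcal S_R}\mathbb E\,\mathtt R(T)\le C\,T/Q^{1-\varepsilon}$$
for both estimation problems. In particular, output estimation admits regret $O(T^\varepsilon)$ in time $O(T^{1+\varepsilon})$.

### 6.1 A Convex Learning Algorithm

Fix $\varepsilon\le1/4$ and a sample size $N\ge16$. Let $P$ be the stationary density of $h$ consecutive outputs. We estimate one target coordinate at a time, and write $\mu$ for that coordinate of $\mu_{\rho_\infty}$. The objects constructed in the next two lemmas do not depend on the system.

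**Lemma 6.1.** One can choose $h\in[C_0\log N,\,C_0\log N+C]$, a positive density $q$ on $\mathbb R^{hp}$, and $\Gamma\le CN^\varepsilon$ such that $P\le\Gamma q$ for every system in $\mathcal S_R$. Sampling or evaluating $q$ takes time $O(\log N)$.

**Lemma 6.2.** For this $h$ there are functions $\Psi_1,\dots,\Psi_K$, with $K\le CN^{6\varepsilon}$ and $\sum_k\|\Psi_k\|_1\le CN^{2\varepsilon}$, that have the following property. For every system in $\mathcal S_R$, each of $P$ and $\mu P$ is within $CN^{-3}$ in $L^1$ of a combination of the $\Psi_k$ with coefficients in $[-1,1]$. The functions can be listed, and evaluated at a point, in time $N^{6\varepsilon}\,\mathrm{polylog}\,N$.

The filter is thus approximately a ratio of two functions from a small linear space. We fit them through a density, which keeps the problem convex. Define
$$\psi(r)=\begin{cases}\log N-Nr,&r<0,\\-\log\big(\min(r,\Gamma)+1/N\big),&r\ge0.\end{cases}$$
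This function is convex, nonincreasing and $N$-Lipschitz.

> **Algorithm 2: Convex fit from windows and labels $(Y_i,\ell_i)_{i\le N}$**
>
> 1. Set $B=R+3\sigma\sqrt{\log N}$. Draw signs $b_i\in\{\pm1\}$ whose means are $\ell_i/B$ truncated to $[-1,1]$. Draw independent $Y_1',\dots,Y_N'\sim q$.
> 2. For $\vartheta\in[-1,1]^{2K}$ and $b=\pm1$, let $r_\vartheta(Y,b)=\sum_k\vartheta_{k,b}\Psi_k(Y)/q(Y)$. Approximately minimize $\mathcal L(r_\vartheta)$, where
> $$\mathcal L(r)=\frac1N\sum_{i=1}^N\Big(\psi\big(r(Y_i,b_i)\big)+\sum_{b}|r(Y_i',b)|\Big).$$
> Use $CK^2\log N$ ellipsoid iterations, and round the result to multiples of $N^{-4}$.
> 3. Truncate the fitted function to $[0,\Gamma]$, obtaining $\hat r$. Return
> $$\hat\mu(Y)=\mathrm{clip}\left(B\,\frac{\hat r(Y,1)-\hat r(Y,-1)}{\hat r(Y,1)+\hat r(Y,-1)+2/N}\right).$$

**Lemma 6.3.** Given independent stationary samples, Algorithm 2 runs in time $N^{1+O(\varepsilon)}$ and satisfies $\mathbb E\int(\hat\mu-\mu)^2P\le CN^{-1+8\varepsilon}$.

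The three lemmas are proved in Appendix C.

### 6.2 Proof of Theorem 6.1

Run epochs with $N=16,32,\dots$ while the horizon and label budget permit. An epoch has $N$ blocks. Each block consists of a window of $h$ outputs, one step at which the label is obtained, and $2h$ further steps. Run Algorithm 2 at the end of each epoch, and use the most recent fit on the latest outputs. During the first epoch, announce zero.

Consider a time $t$ at which the fit from an epoch of size $N$ is used. Each training window after the first starts at least $h$ steps after the preceding label time. The current window also starts at least $h$ steps after the last label of that epoch. By Lemma 2.1(1), the training samples and the current window and target are jointly within $(N+1)N^{-3}$ in total variation of independent stationary copies.

The losses in (2) are bounded. Lemmas 6.3 and 2.1(2) therefore bound the regret at time $t$ by $CN^{-1+8\varepsilon}$.

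The next epoch lasts $O(N\log N)$ steps, so all epochs together cost $O(Q^{9\varepsilon})$. If the budget ends the epochs, the last one has $N>Q/4$, and the remaining steps cost $O(TQ^{-1+8\varepsilon})$. Fitting takes total time $Q^{1+O(\varepsilon)}$, and each estimate takes time $Q^{O(\varepsilon)}$. Since $Q\le T$, rescaling $\varepsilon$ completes the proof. ∎

## 7 Extensions and Further Comparisons

### 7.1 Unbounded Dynamics and Unknown Noise

Consider
$$x_{t+1}=f(x_t,\xi_t)+w_t,\qquad y_t=g(x_t,\xi_t)+v_t.\tag{6}$$
Here $f,g$ are arbitrary measurable maps, the $\xi_t$ are i.i.d., and $x_0,\xi_t,w_t,v_t$ are independent. The laws of $x_0$ and $\xi_t$ are unknown. Put $z_0=x_0$, $z_{t+1}=f(x_t,\xi_t)$ and $u_t=g(x_t,\xi_t)$.

**Theorem 7.1.** Suppose $\mathbb E e^{|z_t|^2/K_0^2}\le2$ and $\mathbb E e^{|u_t|^2/K_0^2}\le2$ for all $t\le T$, with $K_0$ known. There are algorithms with
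$$\mathbb E\,\mathtt R_y(T)\le C(\log T)^{d+2},\qquad \mathbb E\,\mathtt R_x(T)\le C\,\frac TQ\,(\log T)^{d+2},$$
where $C$ depends only on $n,p,K_0,\sigma$.

*Proof.* Set $R=3K_0\sqrt{\log T}$, and first suppose that $x_0,f,g$ take values in the corresponding cubes. Average over $\xi$ in the definitions of $\mathcal K_y$ and $\Theta$. Lemma 3.1 is unchanged. Expansion (3) also holds when $\rho$ is the law of $x_0$. We treat its coefficients as one extra row of the array, used only at the first step, and truncate and round them in the same way.

Build the candidate family with $N=h=T$ and $J=O(\log T)$. The candidates then use the whole history, so Lemma 2.1 is not needed. By (A.2) and (A.3) in Appendix A, the family has log-cardinality $O((\log T)^{d+1})$, and some member has total squared error $O(R^2)$, including time zero. Use this family in Algorithm 1. Since $1/\eta=O(\log T)$, Lemma 4.1 gives the stated bounds.

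For a general system, clip $x_0,f,g$ and couple the original and clipped systems through the same noise. Their trajectories agree outside an event of probability $O(T^{-8})$. By Cauchy–Schwarz, the learner's total expected losses in (2) differ by $O(1)$. Now apply the original optimal filter, followed by clipping, to the outputs of the clipped system. This shows that the optimal total loss of the clipped system exceeds the original optimal loss by at most $O(1)$. The regret bounds therefore transfer. ∎

The hypothesis holds if $x_0$ and $\xi_t$ are sub-Gaussian, $g$ has linear growth, and $\|f(x,\xi)\|\le\lambda\|x\|+C(1+|\xi|)$ for some norm and some $\lambda<1$. After rescaling, this includes stable linear systems with unknown covariances $W,V\succeq\alpha_0I$, which is the setting of [1]. It also allows non-Gaussian and state-dependent noise on top of a Gaussian component. The benchmark remains the optimal nonlinear filter.

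### 7.2 Both Noise Sources Are Needed

Take $n=p=1$ in (1). Without process noise, $f$ can step through $T$ distinct points on which $g$ takes independent random values $\pm R$. The optimal filter knows these values and the learner does not, so the regret is $\Omega(T)$.

Without measurement noise, let $g$ be bounded and strictly increasing, so that $y_t$ reveals $x_t$. Let $f$ take independent random values $\pm R$ on intervals so short that, with high probability, none is visited twice. Each optimal prediction then depends on a sign that the learner has not seen. The regret is again $\Omega(T)$.

## 8 Conclusion

Under Gaussian noise, the optimal filter of an arbitrary bounded nonlinear system can be learned with polylogarithmic regret. We determined the exact order for output estimation, and the order up to logarithms for state estimation. We also obtained an arbitrarily small regret exponent in almost linear time.

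These results concern fixed $n,p,R$. The constants grow quickly with these parameters and with $1/\varepsilon$, and we do not claim that the algorithms are practical. It remains open whether polylogarithmic regret is attainable in polynomial time, and what the exact logarithmic factor is for state estimation.

## Appendix A: Proofs of Preliminary Results

### A.1 Proof of Lemma 2.1

Let $\varphi_-(x)=\min_{z\in[-R,R]^n}\varphi(x-z)$ and $c_0=\int\varphi_->0$. Every transition density dominates $\varphi_-$, so each step contracts total variation by the factor $1-c_0$. The law of the state after any step is admissible. This proves part 1.

For part 2, fix $Y=(y_0,\dots,y_{h-1})$. Define $B_h=1$ and, going backwards,
$$G_j(x)=\varphi(y_j-g(x))\,B_{j+1}(f(x)),\qquad B_j(z)=\int\varphi(x-z)G_j(x)\,dx .$$
Let $A_j$ be the oscillation of $\log G_j$, and let $D_j$ be the oscillation of $\log B_j$ on the cube. Then $A_j\le C(1+|y_j|)+D_{j+1}$. Cauchy–Schwarz under $\mathcal N(z',I)$ gives
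$$B_j(z)\le e^{|z-z'|^2/2}\big(B_j(z')\sup G_j\big)^{1/2}\le e^{2nR^2+A_j/2}B_j(z').$$
Thus $D_j\le2nR^2+A_j/2$, and summing yields $\sum_jA_j\le C\sum_j(1+|y_j|)$.

Given $Y$, the sequence $(z_j)$ is a Markov chain whose transitions do not depend on the initial law. From $z_j=z$, it draws $x_j$ with density
$$\varphi(x-z)G_j(x)/B_j(z)\ge e^{-A_j}\varphi_-(x)$$
and moves to $f(x_j)$. Step $j$ therefore contracts total variation by the factor $1-c_0e^{-A_j}$. If $\sum_j|y_j|\le Ch$, at least half of the $A_j$ are bounded by a constant, so the total contraction factor is at most $e^{-ch}$.

The conditional mean $\mathbb E[a_h\mid z_h,Y]$ is a bounded function of $z_h$. Hence $|\mu_\rho(Y)-\mu_{\rho'}(Y)|\le Ce^{-ch}$ for such $Y$ and all admissible $\rho,\rho'$.

Finally, $m_t=\mu_{\rho'}(y_{t-h},\dots,y_{t-1})$, where $\rho'$ is the admissible conditional density of $x_{t-h}$ given $y_{<t-h}$. Since $|y_j|\le R\sqrt p+|v_j|$, a Chernoff bound shows that the window satisfies $\sum|y_j|\le Ch$ with probability at least $1-e^{-h}$. Taking $C_0$ large finishes the proof. ∎

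### A.2 Proof of Lemma 3.1

Gaussian hypercontractivity [25, Chapter 5] states that $\|S\|_{L^4(\varphi)}\le3^{J/2}\|S\|_{L^2(\varphi)}$ for polynomials $S$ of degree at most $J$. By Hölder's inequality, $\|S\|_{L^2(\varphi)}\le3^J\|S\|_{L^1(\varphi)}$. For $\rho=\sum s_\alpha e_\alpha\in\mathcal P_J$, this gives
$$\max_\alpha|s_\alpha|\le3^J\|\rho\|_1.\tag{A.1}$$
The terms of (3) with $\max(|\beta|,|\gamma|)>J$ have total norm at most $\epsilon_J\|\rho\|_1$. Applying (A.1) to the other terms gives
$$\int\|(\mathcal K_y-\tilde{\mathcal K}_y)\rho\|_1dy\le\kappa\|\rho\|_1.$$
The first bound follows by iteration. The second follows from
$$\mathcal K_Y-\tilde{\mathcal K}_Y=\sum_{j=1}^k\mathcal K_{y_k}\cdots\mathcal K_{y_{j+1}}(\mathcal K_{y_j}-\tilde{\mathcal K}_{y_j})\tilde{\mathcal K}_{y_{j-1}}\cdots\tilde{\mathcal K}_{y_1}.$$

Cauchy–Schwarz gives $\sum_ja^j/\sqrt{j!}\le\sqrt2e^{a^2}$. Hence $\epsilon_J\le\lambda^{-J}(\sqrt2e^{R^2\lambda^2})^{n+p}$ for every $\lambda\ge1$. Take $\lambda=\sqrt J/R$. ∎

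### A.3 Proof of Proposition 3.1

In this proof, $C'$ depends only on $n,p$. Given $h$, set $\delta=N^{-4}/h$ and choose $J\ge1$ with $\epsilon_J\le\delta$.

For output estimation, let $G=g$. For state estimation, let $G(x)$ be $x$ truncated coordinatewise to $[-N^2,N^2]$. Put $c_\alpha=\int Ge_\alpha$. The entries of $c_\alpha$ are at most $1+R$ in absolute value, and $|\Theta_{\alpha\beta\gamma}|\le e^{(n+p)R^2/2}$.

There are $D'\le C'J^d$ scalar parameters. Let $\mathcal F_N$ contain all candidates whose parameters lie in these ranges on a grid of mesh $3^{-J}\delta/D'$. Then
$$\log|\mathcal F_N|\le C'J^d\big(J+R^2+\log(Nh)\big).\tag{A.2}$$

Let $\tilde\mu$ be the candidate obtained by rounding $\Theta$ and $(c_\alpha)$, so that $\kappa\le2\delta$. For a string $Y$ of length $k\le h$, write
$$Z=\int\mathcal K_Y\varphi,\qquad\tilde{\mathcal K}_Y\varphi=\sum s_\alpha e_\alpha,\qquad\tilde U=\sum s_\alpha\tilde c_\alpha.$$
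Treating the cases $s_0<Z/2$ and $s_0\ge Z/2$ separately gives
$$Z\,|\tilde\mu-\mu_\varphi|\le2|\tilde U-Z\mu_\varphi|+C'R\,|s_0-Z|.$$
By Lemma 3.1, $\int\|(\mathcal K_Y-\tilde{\mathcal K}_Y)\varphi\|_1dY\le3N^{-4}$. This also bounds $\int|s_0-Z|\,dY$. Moreover,
$$|\tilde U-Z\mu_\varphi|\le\delta\|\tilde{\mathcal K}_Y\varphi\|_1+\sup|G|\cdot\|(\mathcal K_Y-\tilde{\mathcal K}_Y)\varphi\|_1+C'(1+R^2)N^{-2}Z .$$
The first term accounts for rounding the readout, by (A.1). The last accounts for truncating $x$, using $(|a|-N^2)_+\le a^2/N^2$ and admissibility of the posterior. Integrating,
$$\int Z\,|\tilde\mu-\mu_\varphi|\,dY\le C'(1+R^2)N^{-2}.\tag{A.3}$$

Now take $h=\lceil C_0\log N\rceil$. Lemma 3.1 permits $J\le C\log N/\log\log N$, so (A.2) is at most $C\Lambda(N)$. For $t\le h$, (A.3) and boundedness give the required error bound.

For $t>h$, the density $\rho$ of $x_{t-h}$ is admissible, so $\int\rho^2/\varphi\le e^{nR^2}$. Cauchy–Schwarz shows that, on the window at time $t$,
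$$\mathbb E|\tilde\mu-\mu_\varphi|^2\le C\Big(\int Z\,|\tilde\mu-\mu_\varphi|^4dY\Big)^{1/2}\le C/N.$$
Combining this with Lemma 2.1(2) completes the proof. ∎

## Appendix B: Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

At a query time, condition on the weights, the target $a$ and the candidate estimates. Write
$$\Delta_F=m^F-\hat a,\qquad L_F=|\ell-m^F|^2,\qquad\hat L=|\ell-\hat a|^2.$$
Integrating the Gaussian label noise gives $\mathbb E e^{-\eta(L_F-\hat L)}\le e^{X_F}$, where
$$X_F=2\eta\langle a-\hat a,\Delta_F\rangle-\eta(1-2\eta\sigma^2)|\Delta_F|^2.$$
The cube has diameter at most $2R\sqrt d$, so $|X_F|\le6\eta R\sqrt d\,|\Delta_F|\le1$. The inequality $e^X\le1+X+X^2$ and the choice of $\eta$ give
$$e^{X_F}\le1+2\eta\langle a-\hat a,\Delta_F\rangle.$$
Since $\sum_F\pi_F\Delta_F=0$, Jensen's inequality yields $\mathbb E\log\sum_F\pi_Fe^{-\eta(L_F-\hat L)}\le0$.

The logarithms telescope over the queries. For every $F$, we obtain
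$$\eta\,\mathbb E\sum_{\rm queries}(\hat L-L_F)\le\log|\mathcal F_Q|.$$
The query time in a block is independent of the trajectory and of that block's weights. The expected contribution of the block is therefore $1/\tau$ times the sum of $\mathbb E[|a_t-\hat a_t|^2-|a_t-m_t^F|^2]$ over its times $t<T$. ∎

### B.2 Proof of Lemma 4.2

**A one-dimensional basis.** Let $\nu$ be uniform on $\mathcal G=\{0,R/J,\dots,R\}$, and let $q_1=\nu*\varphi$. For $b:\mathcal G\to\mathbb R$, define $\chi_b$ by
$$\chi_b\,q_1=(b\nu)*\varphi .$$
Equivalently, $\chi_b(x)=\mathbb E[b(a)\mid a+w=x]$ for independent $a\sim\nu$ and $w\sim\mathcal N(0,1)$. Thus $|\chi_b|\le\max|b|$. We claim that
$$\max|b|\le M\|\chi_b\|_{L^2(q_1)},\qquad M=(CJ)^{2J}.\tag{B.1}$$

For $a\in\mathcal G$, take the Lagrange polynomial that equals one at $a$ and zero elsewhere on $\mathcal G$. Its coefficients have absolute sum at most $((1+R)J/R)^J$. Replace each monomial $z^j$ by the Hermite polynomial $\mathbb E(x+\mathrm iw')^j$, where $w'\sim\mathcal N(0,1)$, and call the result $S_a(x)$.

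Then $\mathbb ES_a(a'+w)=\mathbf 1_{a'=a}$ on $\mathcal G$, so $\nu(a)b(a)=\int S_a\chi_bq_1$. Each of these Hermite polynomials has $L^2(q_1)$ norm at most $(CJ)^{J/2}$, by Gaussian moment bounds. Cauchy–Schwarz proves (B.1). We enlarge $C$ so that $M\ge\max(1,R)$.

Gram–Schmidt now gives $b_0=1,b_1,\dots,b_J$ whose images $\chi_0=1,\chi_1,\dots,\chi_J$ are orthonormal under $q_1$. They satisfy $|b_j|,|\chi_j|\le M$, and $\int b_j\,d\nu=0$ for $j\ge1$. For multi-indices, define $b_\alpha$ and $\chi_\alpha$ as products over coordinates.

Let $q_0=q_1^{\otimes p}$. Put $\bar b(u)=u^{(1)}-R/2$, and let $\bar\chi$ be its image, a function of $y^{(1)}$. Then $|\bar\chi|\le R/2$, $\int\bar\chi q_0=0$, and
$$\int y^{(1)}\bar\chi q_0=\mathrm{Var}(\nu)\ge R^2/12.$$
Cauchy–Schwarz gives $\int\bar\chi^2q_0\ge c$. This proves property 2.

**A graph of memory states.** Let $J=2I+1$ and $\lambda=T^{-1/(4L)}$. Index $\theta$ by
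$$i\in\{1,\dots,I\}^n,\qquad j\in\{I+1,\dots,2I\}^n,\qquad k\in\{1,\dots,I\}^p,$$
so that $D=I^d$. Let $i_{\le l}$ denote $i$ with all coordinates after the $l$-th set to zero. Put $\partial=(J,0,\dots,0)$.

We define a directed multigraph on $\{0,\dots,J\}^n$. Each distinct edge $e$ below is included once, with a weight $\lambda_e$ and a function $b_e$ on $\mathcal G^p$.

| Edge | Weight $\lambda_e$ | Function $b_e(u)$ |
|---|---|---|
| $i_{\le l-1}\to i_{\le l}$, for $1\le l\le n$ | $\lambda$ | $b_{i_l}(u^{(1)})$ |
| $i\to j$, one for each $k$ | $\lambda\theta_{ijk}$ | $b_k(u)$ |
| $j_{\le l}\to j_{\le l-1}$, for $2\le l\le n$ | $\lambda$ | $b_{j_l}(u^{(1)})$ |
| $j_{\le1}\to\partial$ | $\lambda$ | $b_{j_1}(u^{(1)})$ |
| $\partial\to0$ | $\lambda$ | $\bar b(u)$ |

There are at most $LJ^d$ edges. Take $I=\lfloor c\log T/\log\log T\rfloor$, with $c$ small enough that $LJ^dM^d\lambda\le1/2$ for large $T$.

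**The system.** First let $(z_{t+1},u_t)\in\mathcal G^n\times\mathcal G^p$ be drawn at random given $x_t=x$, with probabilities
$$W(x;z,u)=\nu^{\otimes n}(z)\,\nu^{\otimes p}(u)\Big(1+\sum_{e:\alpha\to\beta}\lambda_e\,\chi_\alpha(x)\,b_\beta(z)\,b_e(u)\Big).$$
These are positive by the choice of $I$. They sum to one because every $b_e$ has mean zero. Set $x_{t+1}=z_{t+1}+w_t$ and $y_t=u_t+v_t$.

We remove the randomization with the Dvoretzky–Wald–Wolfowitz theorem [26]. It states that, given finitely many nonatomic finite measures and finitely many nonnegative measurable functions summing to one, there is a measurable partition whose indicators have the same integrals as those functions under every one of the measures.

Apply it to the measures $\mathcal N(z',I)$, $z'\in\mathcal G^n$, and the functions $W(\cdot\,;z,u)$. Define $(f,g)=(z,u)$ on the corresponding cell. This system belongs to $\mathcal S_R$. It has the same transition probabilities from $z_t$ to $(z_{t+1},u_t)$, and hence the same output law. We may therefore compute with the randomized system.

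**The output law.** Let $Z_t$ be the density of $y_{<t}$ relative to $q_0^{\otimes t}$. Put $S_t(\alpha)=Z_t\,\mathbb E[\chi_\alpha(x_t)\mid y_{<t}]$, so that $S_t(0)=Z_t$. Write $\chi_e$ for the image of $b_e$. Orthonormality gives the exact recursion
$$S_{t+1}(\beta)=\mathbf 1_{\beta=0}\,Z_t+\sum_{e:\alpha\to\beta}\lambda_e\,\chi_e(y_t)\,S_t(\alpha).$$
Only one edge enters $0$. Hence $Z_{t+1}=Z_t(1+s_t\bar\chi(y_t))$ with $s_t=\lambda S_t(\partial)/Z_t$. Also $|s_t\bar\chi|\le\lambda M^2\le1/2$.

The paths of length $L-1$ that end at $\partial$ all start at $0$, and they correspond bijectively to the triples $(i,j,k)$. Thus $\lambda S_t(\partial)=\lambda^LZ_{t-L+1}\langle\theta,\Phi_t\rangle$, where
$$(\Phi_t)_{ijk}=\prod_{l=1}^n\chi_{i_l}\big(y^{(1)}_{t-L+l}\big)\cdot\chi_k(y_{t-n-1})\cdot\prod_{l=1}^n\chi_{j_l}\big(y^{(1)}_{t-l}\big).$$
This is (5). The factors involve distinct times, so the coordinates of $\Phi$ are orthonormal. ∎

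## Appendix C: Omitted Proofs in Section 6

The constants $C_1,C_2,C_3$ below depend only on $n,p,R$.

### C.1 Proof of Lemma 6.1

Every admissible density is at most $\varphi(x)e^{R\sum_i|x^{(i)}|}=C_1\bar\rho(x)$, where $\bar\rho$ is a probability density. Divide the window into segments of length $k_0$. The conditional density of a segment given the earlier outputs is then at most $C_1\bar P$, where $\bar P$ is the density of $k_0$ outputs started from $\bar\rho$.

The density $\bar P$ is a mixture of $\varphi(\cdot-U)$ over $U\in[-R,R]^{k_0p}$. Partition this cube into $k_1$ boxes of side at most $1/k_0$, and let $\varphi_j(Y)$ be the supremum of $\varphi(Y-U)$ over box $j$. Each $\varphi_j$ is a product of one-dimensional Gaussians with flat tops, and
$$\int\varphi_j\le(1+1/k_0)^{k_0p}\le e^p.$$
Round the mixing probabilities of the boxes up to positive multiples of $1/k_1$. Their sum is then at most $2$. Thus $\bar P\le2e^pq'$, where $q'$ is a normalized mixture of the $\varphi_j$ from a finite list independent of the system.

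Take $k_0\ge C_0\log(2e^pC_1)/\varepsilon$, and let $h$ be the first multiple of $k_0$ that is at least $C_0\log N$. Then
$$P\le(2e^pC_1)^{h/k_0}(q')^{\otimes h/k_0}\le CN^\varepsilon(q')^{\otimes h/k_0}.$$
Let $q$ be the average of these product densities over the list. The size of the list does not depend on $N$, so the lemma follows. ∎

### C.2 Proof of Lemma 6.2

Let $M(y)_{\alpha\beta}=\sum_\gamma\Theta_{\alpha\beta\gamma}e_\gamma(y)$. By (3), both $P$ and $\mu P$ have the form
$$s^\top M(y_1)\cdots M(y_h)\,c,\qquad|s_\alpha|\le\omega_\alpha,\quad|c_\alpha|\le1+R.\tag{C.1}$$
Here $\rho_\infty=\sum s_\alpha e_\alpha$, and $c_\alpha$ is the integral of $e_\alpha$ against $1$, a coordinate of $g$, or a coordinate of $x$. All series converge absolutely in $L^1$, because $\sum\omega_\beta\omega_\gamma<\infty$.

**A coarse model.** We will choose $J$ and $\delta$ independently of $N$, with $\delta(J+1)^n3^J\le1$. On low triples, round $\Theta_{\alpha\beta\gamma}$ toward zero to a multiple of $\delta\omega_\beta\omega_\gamma$. Set all other entries to zero. The resulting array $\Theta^0$ belongs to a finite list. The remainder $E=\Theta-\Theta^0$ satisfies
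$$|E_{\alpha\beta\gamma}|\le\delta_{\alpha\beta\gamma}\,\omega_\beta\omega_\gamma,$$
where $\delta_{\alpha\beta\gamma}=\delta$ on low triples and $\delta_{\alpha\beta\gamma}=1$ otherwise.

Let $\kappa$ be the quantity in Lemma 3.1 for $\Theta^0$. Let $\Pi^l$ be a product of $l$ consecutive matrices formed from $\Theta^0$. For $\rho\in\mathcal P_J$, (3) and (A.1) bound the coefficient of $e_\gamma(y)e_\beta$ in one coarse update by $2\omega_\beta\omega_\gamma\|\rho\|_1$. Applying Lemma 3.1 to the preceding $l-1$ updates gives
$$\|\Pi^l_{\alpha\beta}\|_1\le C_2(1+\kappa)^l\omega_\beta\qquad(l\ge1).$$
The $\omega_\alpha$ are bounded and $\Pi^0$ is the identity. Consequently
$$\omega_\alpha\|\Pi^l_{\alpha\beta}\|_1\le C_3(1+\kappa)^l\sqrt{\omega_\alpha\omega_\beta}\qquad(l\ge0).\tag{C.2}$$

**Expansion around the coarse model.** Substitute $\Theta=\Theta^0+E$ in (C.1). A *pattern* $\pi$ specifies the positions $j_1<\dots<j_k$ at which $E$ is used, a triple $(\alpha_i,\beta_i,\gamma_i)$ at each position, and end indices $\beta_0,\alpha_{k+1}$. Its term is
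$$s_{\beta_0}\,\Pi^{l_0}_{\beta_0\alpha_1}\prod_{i=1}^k\Big(E_{\alpha_i\beta_i\gamma_i}\,e_{\gamma_i}(y_{j_i})\,\Pi^{l_i}_{\beta_i\alpha_{i+1}}\Big)\,c_{\alpha_{k+1}},$$
where the products $\Pi^{l_i}$ fill the remaining positions.

Define $\Psi_\pi$ by replacing the entries of $s$, $E$ and $c$ in this term by their stated upper bounds. Then $\Psi_\pi$ depends on the system only through $\Theta^0$, and the true term is $\Psi_\pi$ times a number in $[-1,1]$. By (C.2),
$$\|\Psi_\pi\|_1\le C(1+\kappa)^hA(\pi),$$
where
$$A(\pi)=\sqrt{\omega_{\beta_0}\omega_{\alpha_{k+1}}}\prod_{i=1}^kA_{\alpha_i\beta_i\gamma_i},\qquad A_{\alpha\beta\gamma}=C_3\,\delta_{\alpha\beta\gamma}\sqrt{\omega_\alpha\omega_\beta}\,\omega_\gamma .$$

**Few patterns matter.** Every positive power of $\omega_\alpha$ is summable. We can therefore choose $J$ large, and then $\delta$ small, so that
$$\kappa\le\varepsilon/C_0,\qquad\sum_{\alpha,\beta,\gamma}A_{\alpha\beta\gamma}^\varepsilon\le\varepsilon/C_0.$$
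In particular, every $A_{\alpha\beta\gamma}\le1$. It follows that $(1+\kappa)^h\le CN^\varepsilon$ and
$$\sum_\pi A(\pi)^\varepsilon\le C\Big(1+\sum_{\alpha,\beta,\gamma}A_{\alpha\beta\gamma}^\varepsilon\Big)^h\le CN^\varepsilon .$$

Keep the patterns with $A(\pi)\ge N^{-5}$. There are at most $CN^{6\varepsilon}$ of them. Since $A(\pi)$ is bounded, the norms of their functions sum to at most $CN^{2\varepsilon}$. The discarded terms have total norm at most
$$CN^{\varepsilon}\cdot N^{-5(1-\varepsilon)}\cdot N^{\varepsilon}\le CN^{-3}.$$
Take the union of the retained functions over the finite list of arrays $\Theta^0$.

Deleting an insertion from a pattern does not decrease $A(\pi)$, and every index in a retained pattern has degree $O(\log N)$. Depth-first enumeration therefore lists the retained patterns with polylogarithmic overhead. Evaluating each function takes $O(h)$ products of fixed-size matrices and Hermite polynomials of degree $O(\log N)$. ∎

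### C.3 Proof of Lemma 6.3

**Approximation and optimization.** Let $r_*(Y,b)\,q(Y)$ be the joint density of $(Y_i,b_i)$, so that $0\le r_*\le\Gamma$. Gaussian tails give
$$B\,\mathbb E[b_i\mid Y_i]=\mu(Y_i)+O(N^{-3}).\tag{C.3}$$
Hence $r_*q$ is within $CN^{-3}$ in $L^1$ of $\frac12(P+b\mu P/B)$. By Lemma 6.2, some $\vartheta_*\in[-1,1]^{2K}$ satisfies $\sum_b\int|r_{\vartheta_*}-r_*|q\le CN^{-3}$. Therefore
$$\mathbb E|\mathcal L(r_{\vartheta_*})-\mathcal L(r_*)|\le C(N\Gamma+1)N^{-3}\le C/N.$$

The objective is convex in $\vartheta$. Its Lipschitz constant $\mathrm{Lip}$ in the maximum norm satisfies
$$\mathbb E\,\mathrm{Lip}\le(N\Gamma+2)\sum_k\|\Psi_k\|_1\le CN^2.$$
After $k$ iterations on $[-1,1]^{2K}$, the ellipsoid method has error at most $2\sqrt{2K}\,\mathrm{Lip}\,e^{-k/(8K^2)}$ [27, Theorem 2.4]. Optimization and rounding thus cost at most $CN^{-4}\,\mathrm{Lip}$, and they take time $N^{1+O(\varepsilon)}$. Truncation to $[0,\Gamma]$ cannot increase $\mathcal L$. We conclude that
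$$\mathbb E\big(\mathcal L(\hat r)-\mathcal L(r_*)\big)_+\le C/N.\tag{C.4}$$

**Statistical error.** The function $\hat r$ belongs to a fixed class $\mathcal R$ of $[0,\Gamma]$-valued functions with $\log|\mathcal R|\le CK\log N$. For $r\in\mathcal R\cup\{r_*\}$, write $r'=r+1/N$ and
$$H(r)=\sum_b\int\big(\sqrt{r'}-\sqrt{r_*'}\big)^2q .$$
The difference $\mathcal L(r)-\mathcal L(r_*)$ is an average of $N$ independent copies of
$$X=-\log\frac{r'}{r_*'}(Y_i,b_i)+\sum_b(r-r_*)(Y_i',b).$$

Put $L_0=\log(1+N\Gamma)$, so that $|\log(r'/r_*')|\le L_0$. The inequality $-u\log(v/u)+v-u\ge(\sqrt v-\sqrt u)^2$ gives
$$\mathbb EX\ge H(r)-2L_0/N.$$
We also have $|\log s|\le(2+L_0)|\sqrt s-1|$ for $s\ge e^{-L_0}$, and $(r-r_*)^2\le4(\Gamma+1)(\sqrt{r'}-\sqrt{r_*'})^2$. These imply $|X|\le CN^\varepsilon$ and $\mathbb EX^2\le CN^\varepsilon H(r)$.

Bernstein's inequality and a union bound show that, with probability at least $1-1/N$, every $r\in\mathcal R$ satisfies
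$$H(r)\le2\big(\mathcal L(r)-\mathcal L(r_*)\big)+CN^{-1+7\varepsilon}\log N.\tag{C.5}$$

**From densities to filters.** For a positive pair $u=(u_+,u_-)$, let $\varrho(u)=(u_+-u_-)/(u_++u_-)$. This is a $2$-Lipschitz function of the unit vector $\sqrt u/|\sqrt u|$, so
$$(u_++u_-)\big(\varrho(u)-\varrho(v)\big)^2\le16\,|\sqrt u-\sqrt v|^2.$$
Apply this with $u=r_*'(Y,\cdot)$ and $v=\hat r'(Y,\cdot)$, and integrate against $q$. Adding $1/N$ to both entries of $r_*$ changes $\varrho$ by at most $2/N$ in squared $L^2(P)$ norm. Together with (C.3), this gives
$$\int(\hat\mu-\mu)^2P\le CB^2\big(H(\hat r)+1/N\big).$$
The left side is always at most $4R^2$, and $B^2=O(\log N)$. Combining (C.4) and (C.5) proves the lemma. ∎
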